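\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{Seeded Graph Matching under Memoryless Noise: Reaching the Noiseless Threshold in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Typicality matching aligns two correlated $n$-vertex graphs using on the order of $\log n/I$ seeds, where $I$ is the mutual information between corresponding edges. It is shown that for memoryless noise the two factors can be separated, with no random model for the graph. An arbitrary unknown graph, in which any two neighborhoods differ in at least $\mu n$ vertices, is observed through two known memoryless edge channels, and one output is relabeled. For fixed $\mu$ and fixed channels of positive capacity, a polynomial-time algorithm recovers the relabeling exactly. It uses only $O(\log\log n)$ more random seeds than are needed to give almost all vertices distinct \emph{noiseless} signatures. In particular, $(1+o(1))\log_2 n/(2\mu)$ seeds suffice at every fixed noise level. When $1/(2\mu)$ is an integer this is optimal in the worst case over graphs, even without noise or computational limits. If one of the two graphs is noise-free, a second algorithm needs no seeds and no assumption on the graph: for fixed $\epsilon$ and a fixed channel, it restores all but $\epsilon n^2$ entries of the relabeled copy in polynomial time. Finally, for every $\delta>0$, noise with memory can make $(1-\delta)\log_2 n/I$ seeds insufficient.
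\end{abstract}

\section{Introduction}
One population is often recorded in several networks. Aligning two such records is useful in data integration, and it is a threat when one record has been published with the names removed \cite{NS}. A common defense is to add and delete edges at random before publication. This paper asks how much that noise costs an agent who is limited to polynomial time.

We study two versions of the question. In both, the graphs $g^1$ and $g^2$ come from a \emph{parent} graph which is not assumed to be random, and the vertices of $g^2$ are relabeled by an unknown permutation $\pi$. \textbf{i) Noisy Graph Isomorphism:} Here $g^1$ is the parent and $g^2$ is a noisy copy. The agent has no side information and wants to undo the noise in $g^2$. \textbf{ii) Seeded Graph Matching:} Both graphs may be noisy and the parent is hidden. The agent is told the value of $\pi$ on $\Lambda$ random vertices, called seeds, and must recover all of $\pi$.

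The classical approach identifies each vertex by its \emph{signature}, the list of its adjacencies to a few reference vertices \cite{BES,Babai}. Shirani, Garg and Erkip \cite{SGE} treat noisy signatures as codewords sent over a channel. For correlated Erd\H{o}s--R\'enyi graphs they give the sufficient condition $\Lambda\ge 2\log n/I$, where $I$ is the mutual information between corresponding edges. They interpret this as each seed being worth $I$ bits, and suggest that about $\log n/I$ seeds are necessary. Other seeded algorithms appear in \cite{KL,LFP,MX}. For Erd\H{o}s--R\'enyi graphs, seeds are now known to be unnecessary when the correlation is a large enough constant \cite{MWXY}, and at any constant correlation when the degree is polynomial \cite{DL}. These results use the randomness of the parent. They do not extend to all parents, since a symmetric graph can need $\log n$ seeds even without noise. For arbitrary graphs, the maximum likelihood estimator has been analyzed \cite{ASPL}, and semidefinite programming is known to work for small noise under a spectral condition \cite{Ling}. The sampling method of Arora, Frieze and Kaplan \cite{AFK} uses $O(\log n/\epsilon^2)$ matched vertices to resolve a correlation of size $\epsilon$, and $\log n$ can be replaced by the VC dimension \cite{DGNN}. To our knowledge, all previous guarantees for general dense parents have this product form, in which the noise multiplies the number of seeds.

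We show that the cost of memoryless noise is additive. Say that the parent has \emph{margin} $\mu$ if any two neighborhoods differ in at least $\mu n$ vertices. Our main result, Theorem~\ref{th:main}, applies to each parent separately. For fixed margin and fixed known channels, it recovers $\pi$ in polynomial time from $O(\log\log n)$ more seeds than noiseless signature matching needs on that parent. The exponent of the running time is an absolute constant. For fixed margin and binary symmetric channels whose strength may depend on $n$, it follows that
\begin{equation}\label{eq:intro}
\Lambda\ \ge\ (1+\delta)\frac{\log n}{2\mu}+C_\mu\,\frac{\log(2/I)}{I}
\end{equation}
random seeds suffice, for any fixed $\delta>0$. So a seed is worth $2\mu$ bits at every fixed noise level. When $1/(2\mu)$ is an integer, the constant in the first term cannot be improved by any algorithm, even without noise (Theorem~\ref{th:sharp}). The same threshold holds for edge subsampling at a fixed rate \cite{PG} when $\mu=n^{-o(1)}$ and the maximum degree is $O(\mu n)$.

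Two further results complete the picture. For \emph{every} parent, a fixed amount of memoryless noise can be removed from all but $\epsilon n^2$ entries of a relabeled copy, in polynomial time and without seeds, provided that the parent is known (Theorem~\ref{th:denoise}). On the other hand, if the edge flips may be dependent, the lower bound $\log n/I$ suggested in \cite{SGE} does hold for a suitable ensemble (Theorem~\ref{th:memory}).

The method uses typicality only to produce a long list of candidate pairs. We prove that a standard semidefinite relaxation, once confined to such a list, cannot fit noise. We then use its near-optimal solutions to compare entries of the hidden parent across the two graphs, even when those entries cannot be estimated. Several ingredients are borrowed. The idea that a few seeds can start an amplification comes from Ding and Li \cite{DL}. The relaxation is that of \cite{ZKRW,PR}, and its Gaussian analysis is in the spirit of \cite{Nem}. We also use spectral thresholding as in \cite{Cha}, sample cloning as in \cite{BBH}, and an energy decrement of the kind found in regularity lemmas \cite{FK}.

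Section II sets up the model. Section III analyzes the relaxation and treats noisy graph isomorphism. Section IV treats seeded matching and the two converses, and Section V lists open questions.

\section{Problem Formulation}
Logarithms are in base two, $h$ is the binary entropy, and $C$ denotes absolute constants. ``With high probability'' (w.h.p.) means with probability $1-o(1)$ as $n\to\infty$, uniformly over the parent and $\pi$. For a matrix $A$ we write $A_u$ for row $u$, $\|A\|$ for the operator norm, $\|A\|_F$ for the Frobenius norm, and $\|A\|_4=(\tr (AA^T)^2)^{1/4}$. Inner products are entrywise. The relabeled matrix $A^\pi$ is defined by $A^\pi_{\pi(u)\pi(v)}=A_{uv}$. In the proofs of the positive results we rename the vertices of the second graph so that $\pi$ is the identity.

\begin{Definition}
A parent is a graph on $[n]$, represented by the symmetric matrix $P$ with $P_{uv}=1$ on edges and $P_{uv}=-1$ elsewhere. It has margin $\mu$ if any two rows of $P$ differ in at least $\mu n$ positions.
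\end{Definition}

\begin{Definition}
An observation of $P$ at level $\sigma\ge1$ is a random symmetric matrix $Y$ with $\E Y=P$, whose entries on and above the diagonal are independent and bounded by $\sigma$ in absolute value. A noisy pair $(Y^1,Y^2)$ consists of independent observations of $P$ and $P^\pi$ at levels $\sigma_1$ and $\sigma_2$. We put $\rho=1/(\sigma_1\sigma_2)$.
\end{Definition}

This covers every known binary memoryless channel of positive capacity. Suppose that the channel outputs an edge with probability $q_+$ on edges and $q_-\ne q_+$ on non-edges, and let $g_{uv}\in\{0,1\}$ be its output. Then $Y_{uv}=(2g_{uv}-q_+-q_-)/(q_+-q_-)$, with $Y_{uu}=-1$, is an observation at level $2/|q_+-q_-|$. A binary symmetric channel with crossover probability $(1-\rho_i)/2$ has level $1/\rho_i$. For two such channels and a uniform input bit, the mutual information between the outputs is
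\[
I=I(\rho)=1-h\Big(\frac{1-\rho}{2}\Big)\in[\rho^2/2,\ \rho^2].
\]
The correlated Erd\H{o}s--R\'enyi model is the case in which $P$ is random and $Y^1=P$.

\begin{Definition}
For a noisy pair whose parent has margin $\mu$, let $\nu\le4/\rho^2$ satisfy $\frac1n\sum_s\E(1-Y^1_{us}Y^2_{a\pi(s)})^2\le\nu$ for all $u,a$. Define
\[
J=\frac{\mu^2}{\nu+\mu/\rho},\qquad \omega=\frac{\log n}{\mu\rho}.
\]
\end{Definition}

Up to a constant, $J$ is a lower bound on the error exponent per seed for testing one candidate pair. It plays the role of $I$: one round of signature matching succeeds with $O(\log n/J)$ seeds. Two cases are of particular interest.
\begin{itemize}
\item The choice $\nu=4/\rho^2$ is always valid and gives $J\ge\mu^2\rho^2/5$.
\item Suppose that each graph keeps each parent edge with probability $q$ and adds none, and that the parent has maximum degree $d=O(\mu n)$. At most $2d$ terms in the sum above are nonzero, and each is $O(q^{-2})$. Since $\rho=q^2/4$ is admissible, $J=\Omega(\mu q^2)$.
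\end{itemize}

\begin{Definition}
A seeded matching algorithm receives $Y^1,Y^2$, the numbers $\mu,\sigma_1,\sigma_2,\nu$, and the restriction of $\pi$ to an independent, uniformly random set of $\Lambda\le n$ vertices. It succeeds if it outputs $\pi$.
\end{Definition}

Our benchmark is the performance of signatures in the absence of noise.

\begin{Definition}
The $P$-signature of $u$ with respect to $s_1,\dots,s_\Lambda$ is $(P_{us_1},\dots,P_{us_\Lambda})$. For independent uniform $s_i$, let $p_P(\Lambda)$ be the probability that at most $\mu n/8$ vertices share their $P$-signature with another vertex.
\end{Definition}

We often use the following form of Hoeffding's inequality. Call $Z$ a \emph{noise matrix} if it is symmetric and its entries on and above the diagonal are independent, centered, and in $[-1,1]$. Then, for every fixed matrix $N$,
\begin{equation}\label{eq:hoeff}
\Pr\big(|\ip{Z}{N}|>t\|N\|_F\big)\le2e^{-t^2/4}.
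\end{equation}
As is customary, convex programs and eigendecompositions are treated as solved exactly. Those used here have polynomial size, and our estimates tolerate errors of size $2^{-n}$.

\section{Noisy Graph Isomorphism}
We first describe the relaxation and prove the estimate on which both algorithms rest. We then use it to remove noise without seeds.

\subsection{A Relaxation Confined to a List}
Let $\cM$ be the set of positive semidefinite, entrywise nonnegative matrices $M$, indexed by pairs $ua\in[n]^2$, whose diagonal entries $x_{ua}=M(ua,ua)$ satisfy
\[
\sum_a x_{ua}=\sum_u x_{ua}=1,\qquad \sum_bM(ua,vb)=\sum_vM(ua,vb)=x_{ua}
\]
for all values of the free indices. Nonnegativity forces $M(ua,ub)=0$ for $a\ne b$ and $M(ua,va)=0$ for $u\ne v$. Each $M\in\cM$ defines an operator on $n\times n$ matrices,
\[
(\Phi_MF)_{ab}=\sum_{u,v}M(ua,vb)F_{uv}.
\]
As an $n^2\times n^2$ matrix, $\Phi_M$ is doubly stochastic, so it does not increase the Frobenius norm. Exchanging the roles of the two graphs preserves $\cM$ and turns $\Phi_M$ into its adjoint $\Phi_M^*$. Every permutation $\pi$ gives a rank-one member of $\cM$ with $\Phi_MF=F^\pi$.

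Let $A$ be symmetric with entries in $[-1,1]$, and let $L\ge1$. Denote by $\tilde A$ the part of the spectral decomposition of $A$ with eigenvalues of absolute value at most $L\sqrt n$. Each row of $\tilde A$ is an orthogonal projection of the corresponding row of $A$. Hence $\gamma_u=\|\tilde A_u\|_2/\sqrt n$ satisfies $\gamma_u\le1$ and $\ip{\tilde A_u}{A_u}=\gamma_u^2n$.

\begin{Lemma}\label{lem:width}
Fix $A$ and $L$ as above and $\theta\in[1/n,1]$, and let $Z$ be a noise matrix. With probability $1-O(e^{-n})$, the following holds for all $M\in\cM$ and all $\cT\subset[n]^2$ with $|\cT|\le\theta n^2$:
\[
|\ip{Z}{\Phi_MA}|\le Cn^2\Big(\frac1L+L\theta^{1/3}\Big)+2n\sum_{ua\notin\cT}\gamma_ux_{ua}.
\]
\end{Lemma}

\begin{proof}
We have $\|Z\|\le C\sqrt n$ with probability $1-O(e^{-n})$ \cite[Section 4.4]{Ver}. We claim that, with the same probability, every matrix $X$ with at most $\theta n^2$ nonzero entries satisfies
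\begin{equation}\label{eq:sparse}
|\ip{Z}{X^T\tilde AX}|\le CL\theta^{1/3}n^{3/2}\|X\|_4^2 .
\end{equation}
Let $N=\lfloor\theta n^2\rfloor$. For each support of size $N$, take a $1/4$-net of the unit $\|\cdot\|_4$-ball in the space of matrices with that support. The net can be chosen with at most $9^N$ points. The maximum of $|\ip{Z}{X^T\tilde AX'}|$ over $X,X'$ in the ball is at most twice its maximum over the net. Over all supports there are at most $\binom{n^2}{N}81^N\le(162e/\theta)^{\theta n^2}$ pairs of net points. For each pair, H\"older's inequality gives $\|X^T\tilde AX'\|_F\le\|X\|_4\|\tilde A\|\|X'\|_4\le L\sqrt n$. Apply \eqref{eq:hoeff} with $t^2=4\theta n^2(1+\ln(162e/\theta))$. The union bound is $2e^{-\theta n^2}$, and $t\le C\theta^{1/3}n$. This proves \eqref{eq:sparse}.

Now fix such a $Z$, and any $M$ and $\cT$. Let $G$ be a centered Gaussian matrix with $\E G_{ua}G_{vb}=M(ua,vb)$. Then $\Phi_MF=\E\,G^TFG$, and $\E\,GG^T$ is the identity. For a unit vector $w$ it follows that $|\ip{Z}{\Phi_M(ww^T)}|\le\|Z\|\,\E\|G^Tw\|_2^2=\|Z\|$. The absolute values of the eigenvalues of $A-\tilde A$ sum to at most $\|A\|_F^2/(L\sqrt n)$. Therefore $|\ip{Z}{\Phi_M(A-\tilde A)}|\le Cn^2/L$.

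It remains to bound $\ip{Z}{\Phi_M\tilde A}=\sum M(ua,vb)\tilde A_{uv}Z_{ab}$. The terms with $ua\notin\cT$ have total absolute value at most
\[
\sum_{ua\notin\cT}x_{ua}\sum_v|\tilde A_{uv}|\le n\sum_{ua\notin\cT}\gamma_ux_{ua},
\]
and the same holds for the terms with $vb\notin\cT$. The other terms sum to $\E\ip{Z}{X^T\tilde AX}$, where $X$ is $G$ with the entries outside $\cT$ set to zero. By \eqref{eq:sparse}, it suffices to show that $\E\|X\|_4^4\le3n$.

The matrices $\E XX^T$ and $\E X^TX$ are diagonal with entries in $[0,1]$. Write $X=\sum_ig_iH_i$ with independent standard Gaussians $g_i$. Wick's formula gives
\[
\E\|X\|_4^4=\tr(\E XX^T)^2+\tr(\E X^TX)^2+\sum_{i,j}\tr(H_iH_j^T)^2 .
\]
The first two terms are at most $n$. The third is at most $\sum_{i,j}\|H_iH_j^T\|_F^2$, which equals the second.
\end{proof}

\subsection{Denoising Without Seeds}
Suppose that the agent knows $P$ and has an observation $Y$ of $P^\pi$ at level $\sigma$. Given $\epsilon\in(0,1)$, let $\eta$ be a small absolute multiple of $\epsilon/\sigma$, and set $L=1/\eta$, $\theta=\eta^6$ and $K=\lceil30\sigma^2\eta^{-10}\rceil$. Define $\tilde P$ and $\gamma_u$ from $P$ as above. For every two tuples $s,t\in[n]^K$, the agent forms
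\[
W_{ua}=\frac1K\sum_{i=1}^K\tilde P_{us_i}Y_{at_i},\qquad \cT=\{ua:W_{ua}\ge\eta^2/2\}.
\]
If $|\cT|\le\theta n^2$, it maximizes $\ip{Y}{\Phi_MP}$ over those $M\in\cM$ with $\sum_{ua\notin\cT}\gamma_ux_{ua}\le2\eta n$. It outputs the entrywise sign of $\Phi_MP$ for the best $M$ found over all tuples.

\begin{Theorem}\label{th:denoise}
Fix $\sigma\ge1$ and $\epsilon\in(0,1)$. For every parent $P$ and every $\pi$, given $P$ and an observation of $P^\pi$ at level $\sigma$, this algorithm w.h.p.\ outputs a matrix that differs from $P^\pi$ in at most $\epsilon n^2$ entries. It runs in time $n^{O(\sigma^{12}\epsilon^{-10})}$.
\end{Theorem}

\begin{proof}
By \eqref{eq:hoeff}, w.h.p.\ $\ip{Y}{P}=n^2+o(n^2)$ and $\frac1n\ip{\tilde P_u}{Y_u}=\gamma_u^2+o(1)$ uniformly in $u$. Fix such a $Y$. We show that the true permutation is feasible for some pair of tuples, by taking $t_i=s_i$ with independent uniform $s_i$.

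The variable $W_{uu}$ has mean $\gamma_u^2+o(1)$ and variance at most $\sigma^2/K$. If $\gamma_u\ge\eta$, Chebyshev's inequality gives $\Pr(uu\notin\cT)\le9\sigma^2/(K\eta^4)\le\eta/3$. For $i\ne j$ we have $\E|\ip{\tilde P_{s_i}}{\tilde P_{s_j}}|\le\|\tilde P^2\|_F/n\le L\sqrt n$. Therefore
\[
\E\sum_{u,a}W_{ua}^2=\frac1{K^2}\sum_{i,j}\E\,\ip{\tilde P_{s_i}}{\tilde P_{s_j}}\ip{Y_{s_i}}{Y_{s_j}}\le\sigma^2n^2\Big(\frac1K+\frac L{\sqrt n}\Big),
\]
and $\E|\cT|\le\theta n^2/3$ for large $n$. By Markov's inequality, some tuple has $|\cT|\le\theta n^2$ and misses at most $\eta n$ true pairs with $\gamma_u\ge\eta$. The vertices with $\gamma_u<\eta$ contribute at most $\eta n$ to the constraint, so the true permutation is feasible.

The chosen $M$ thus has $\ip{Y}{\Phi_MP}\ge n^2-o(n^2)$. Lemma~\ref{lem:width}, applied to $Z=(Y-P)/(2\sigma)$, gives $\ip{Y-P}{\Phi_MP}\le C\sigma\eta n^2$ w.h.p. Hence
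\[
\|\Phi_MP-P\|_F^2\le2n^2-2\ip{P}{\Phi_MP}\le2C\sigma\eta n^2+o(n^2)\le\epsilon n^2 .
\]
Every entry with the wrong sign contributes at least one to the left side.
\end{proof}

The algorithm does not find $\pi$. It reduces an instance with any fixed amount of memoryless noise to one with an arbitrarily small fraction of errors.

\section{Seeded Graph Matching}
When both graphs are noisy, the parent cannot always be estimated. For a random parent, even an agent who knows $\pi$ has only two noisy samples of each entry. The algorithm therefore aims at less. It computes a distance between entries of $g^1$ and entries of $g^2$ which, apart from rare exceptions, is small for corresponding entries and large for entries with different parent values. This is enough to compare signatures as though there were no noise.

\subsection{The Matching Algorithm}
We need independent copies of the data. The following is a form of the cloning procedure of \cite{BBH}.

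\begin{Lemma}\label{lem:split}
An observation of an unknown parent at level $\sigma$ can be converted, in randomized polynomial time, into four independent observations at level $4\sigma$.
\end{Lemma}

\begin{proof}
Let $\lambda=1/(2\sigma)$. Given an entry $y$ with mean $p\in\{\pm1\}$, draw $(o,o')\in\{\pm1\}^2$ with probability $\frac14(1+\lambda^2oo'+\lambda y(o+o'))$. These numbers are nonnegative and sum to one. Averaging over $y$ gives $\frac14(1+\lambda po)(1+\lambda po')$. So $o/\lambda$ and $o'/\lambda$ are independent with mean $p$. Apply this to every entry on or above the diagonal, and then repeat it on each of the two outputs.
\end{proof}

Let $K=\lceil C_1\log\omega/J\rceil$ for a large absolute constant $C_1$, and let $\theta=\omega^{-192}$. The agent orders its $K+\Lambda_1$ seeds at random. It calls the first $K$ of them $S_0$ and the next $\min(\Lambda_1,\lfloor\omega^2\rfloor)$ of them $S_1$. If a step below cannot be carried out, it declares failure.

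\emph{Step 1 (List).} Let $\cT$ consist of the pairs $ua$ with $\frac1K\sum_{s\in S_0}(1-Y^1_{us}Y^2_{a\pi(s)})<\mu$. If $\omega>n^{1/200}$, output $\cT$ as the matching and stop.

\emph{Step 2 (Split).} Overwrite with $-1$ the rows and columns of $S_0$ in $Y^1$ and those of $\pi(S_0)$ in $Y^2$. Let $Q$ be the parent obtained from $P$ in the same way. Given $S_0$, the result is a noisy pair for $Q$ that is independent of $\cT$. Use Lemma~\ref{lem:split} to obtain three independent noisy pairs $(A^i,B^i)$, $i=1,2,3$, for $Q$.

\emph{Step 3 (Average).} Define the convex set of operators
\[
\cC=\Big\{\Phi_M:\ M\in\cM,\ \ \sum_{ua\notin\cT}x_{ua}\le\theta n,\ \ \ip{\Phi_MA^1}{B^1}\ge(1-\omega^{-30})n^2\Big\}.
\]
Let $\Psi_0$ be the $n^2\times n^2$ identity matrix. Let $\Psi_{j+1}$ be the element of smallest Frobenius norm in $\{\Phi\Psi_j:\Phi\in\cC\}$ if $j$ is even, and in $\{\Phi^*\Psi_j:\Phi\in\cC\}$ if $j$ is odd. Stop at the first $j$ with $\|\Psi_j\|_F^2-\|\Psi_{j+1}\|_F^2\le\omega^{-10}n^2$. Among $\Psi_j$ and $\Psi_{j+1}$, let $U$ be the one with even index and $V$ the other.

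\emph{Step 4 (Compare signatures).} The rows $U_e$ are indexed by vertex pairs $e$ of $g^1$, and the rows $V_f$ by vertex pairs $f$ of $g^2$. Each of these rows is a weighting of the vertex pairs of $g^1$. Define
\[
D(e,f)=|\ip{U_e-V_f}{A^2}|+\omega\|U_e-V_f\|_2 .
\]
Solve a linear assignment problem to find a permutation $\pi'$ minimizing $\sum_u\sum_{s\in S_1}D\big((u,s),(\pi'(u),\pi(s))\big)$.

\emph{Step 5 (Clean up).} Match each $u\notin S_0$ to the vertex $a\notin\pi(S_0)$ that maximizes $\sum_vA^3_{uv}B^3_{a\pi'(v)}$.

Step 3 will be seen to take at most $\omega^{10}+1\le n$ iterations, each a convex program in $n^4$ variables. So the running time is $n^{O(1)}$ with an absolute exponent.

\begin{Theorem}\label{th:main}
Consider any noisy pair whose parent $P$ has margin $\mu$, where $\mu,\sigma_1,\sigma_2$ may depend on $n$. Given
\[
\Lambda=\Lambda_1+\Big\lceil\frac{C_1}{J}\log\frac{\log n}{\mu\rho}\Big\rceil\le n
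\]
random seeds, the algorithm outputs $\pi$ with probability at least $p_P(\Lambda_1)-o(1)$. In particular, for fixed $\mu,\sigma_1,\sigma_2$, the number of additional seeds is $O(\log\log n)$.
\end{Theorem}

The proof uses one lemma for each of Steps 1, 3 and 4.

\begin{Lemma}\label{lem:list}
If $\omega>n^{1/200}$, then w.h.p.\ $\cT$ is the set of true pairs. Otherwise, w.h.p.\ $|\cT|\le\theta n^2$ and $\cT$ misses at most $\theta n/2$ true pairs.
\end{Lemma}

\begin{proof}
Fix $u,a$ and let $\xi_s=1-Y^1_{us}Y^2_{as}$. These variables are independent and $|\xi_s|\le2/\rho$. The average $\frac1n\sum_s\E\xi_s$ is zero if $a=u$, and is at least $2\mu$ otherwise. By Maclaurin's inequality, for every real $\lambda$,
\[
\E\prod_{s\in S_0}e^{\lambda\xi_s}\le\Big(\frac1n\sum_s\E e^{\lambda\xi_s}\Big)^K .
\]
Thus Bernstein's inequality applies as it would to $K$ independent samples of variance at most $\nu$. The pair $ua$ is misclassified with probability at most $2e^{-KJ/3}\le\omega^{-600}$. If $\omega>n^{1/200}$, a union bound finishes the proof. Otherwise $\theta\ge n^{-0.96}$, and both assertions follow from Markov's inequality.
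\end{proof}

From now on assume $\omega\le n^{1/200}$, and condition on $S_0$ and on a list $\cT$ with the properties in Lemma~\ref{lem:list}.

\begin{Lemma}\label{lem:ops}
W.h.p.,
\[
\|U-V\|_F\le\omega^{-5}n,\qquad\|UQ-Q\|_F\le4\omega^{-5}n,\qquad\|VQ-Q\|_F\le4\omega^{-5}n .
\]
\end{Lemma}

\begin{proof}
The variable $\ip{A^1}{B^1}$ has mean $n^2$ and standard deviation $O(\omega n)=o(\omega^{-30}n^2)$. So w.h.p.\ $\cC$ contains the operator of the true permutation, which is the identity. For any $\Phi\in\cC$,
\[
\ip{\Phi A^1}{B^1}=\ip{\Phi Q}{Q}+\ip{B^1-Q}{\Phi A^1}+\ip{A^1-Q}{\Phi^*Q}.
\]
We bound the last two terms by Lemma~\ref{lem:width} with $L=\theta^{-1/6}$, after rescaling. For the first we condition on $A^1$, and for the second we exchange the two graphs. W.h.p., for all $\Phi\in\cC$, their sum is at most $C\rho^{-1}\theta^{1/6}n^2\le C\omega^{-31}n^2$. Since $\omega\ge\log n\to\infty$, this gives $\ip{\Phi Q}{Q}\ge(1-2\omega^{-30})n^2$. As $\Phi$ and $\Phi^*$ are contractions,
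\begin{equation}\label{eq:fix}
\|\Phi Q-Q\|_F\le2\omega^{-15}n,\qquad\|\Phi^*Q-Q\|_F\le2\omega^{-15}n\qquad\text{for all }\Phi\in\cC .
\end{equation}

Because $\cC$ contains the identity, $\Psi_{j+1}$ is the point of smallest norm in a convex set containing $\Psi_j$. Hence $\ip{\Psi_j-\Psi_{j+1}}{\Psi_{j+1}}\ge0$, that is,
\[
\|\Psi_j-\Psi_{j+1}\|_F^2\le\|\Psi_j\|_F^2-\|\Psi_{j+1}\|_F^2 .
\]
The agent cannot evaluate the left side without knowing $\pi$, but it can evaluate the right side. The stopping rule now gives the first assertion. Since $\|\Psi_0\|_F^2=n^2$, the iteration stops with $j\le\omega^{10}$. So $U$ and $V$ are products of at most $2\omega^{10}$ contractions that satisfy \eqref{eq:fix}. The triangle inequality gives the other two assertions.
\end{proof}

Since $1/J\le5\omega^2$, we have $K=O(\omega^3)$ and $|S_1|(K+|S_1|)=o(n)$. At a cost of $o(1)$ in probability, we may therefore take $S_1$ to be a sequence of uniform vertices, independent of each other and of all other randomness. It avoids $S_0$ w.h.p.

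\begin{Lemma}\label{lem:sig}
W.h.p., for all but $n/\omega$ vertices $u$, the vertices $u$ and $\pi'(u)$ have the same $Q$-signature with respect to $S_1$.
\end{Lemma}

\begin{proof}
The matrix $A^2$ is independent of $U$ and $V$, and $(A^2-Q)/(5\sigma_1)$ is a noise matrix. Also $\omega\ge\sigma_1\log n$. By \eqref{eq:hoeff} and a union bound over the $n^4$ choices of $(e,f)$, w.h.p.
\[
|\ip{U_e-V_f}{A^2-Q}|\le\omega\|U_e-V_f\|_2\qquad\text{for all }e,f.
\]
Let $r_e=|(UQ)_e-Q_e|+|(VQ)_e-Q_e|$. It follows that, for all $e$ and $f$,
\begin{equation}\label{eq:D}
|Q_e-Q_f|\le D(e,f)+r_e+r_f,\qquad D(e,e)\le r_e+2\omega\|U_e-V_e\|_2 .
\end{equation}
The permutation $\pi'$ costs no more than the identity in Step 4. Since it is a bijection, \eqref{eq:D} yields
\[
\sum_u\sum_{s\in S_1}|Q_{us}-Q_{\pi'(u)s}|\le\sum_u\sum_{s\in S_1}\Big(3r_{(u,s)}+2\omega\|U_{(u,s)}-V_{(u,s)}\|_2\Big).
\]
Lemma~\ref{lem:ops} and the Cauchy--Schwarz inequality give $\sum_er_e\le8\omega^{-5}n^2$ and $\sum_e\|U_e-V_e\|_2\le\omega^{-5}n^2$. So the expectation of the right side over $S_1$ is at most $\omega^2(24+2\omega)\omega^{-5}n=O(n/\omega^2)$. By Markov's inequality, the left side is at most $n/\omega$ w.h.p. Each vertex whose signature is not preserved contributes at least $2$ to it.
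\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Lemma~\ref{lem:list} settles the case $\omega>n^{1/200}$. In the other case we may assume $|S_1|=\Lambda_1$, since $p_P(\lfloor\omega^2\rfloor)\ge1-n^2(1-\mu)^{\lfloor\omega^2\rfloor}=1-o(1)$.

If $\pi'(u)\ne u$, then one of $u,\pi'(u)$ lies in $S_0$, or $u$ is exceptional in Lemma~\ref{lem:sig}, or $u$ shares its $P$-signature with another vertex. So with probability at least $p_P(\Lambda_1)-o(1)$, the number of errors of $\pi'$ is at most $2K+n/\omega+\mu n/8\le\mu n/6$.

Condition on such a $\pi'$, which is independent of $(A^3,B^3)$. The score of $ua$ in Step 5 has mean $\sum_vQ_{uv}Q_{a\pi'(v)}$. For $a=u$ this is at least $n-\mu n/3$. For $a\ne u$ it is at most $n-2(\mu n-K)+\mu n/3$. The gap exceeds $\mu n$. Each score is a sum of $n$ independent terms bounded by $16/\rho$, so it deviates from its mean by more than $\mu n/2$ with probability at most $2\exp(-n/(2048\omega^2))$. A union bound over all pairs completes the proof.
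\end{proof}

\subsection{The Threshold}
We now determine the worst case over all parents with a given margin.

\begin{Theorem}\label{th:sharp}
\emph{(a)} Fix $\delta>0$ and let $\mu=n^{-o(1)}$. For every noisy pair whose parent has margin $\mu$, the algorithm succeeds w.h.p.\ if
\[
(1+\delta)\frac{\log n}{2\mu}+\Big\lceil\frac{C_1\log\omega}{J}\Big\rceil\le\Lambda\le n .
\]
\emph{(b)} Let $\mu=1/(2k)$ for an integer $k\ge1$, and let $n=k(2^m-1)$ with $m$ even. There is a parent $P$ with margin $\mu$ and maximum degree at most $2\mu n$ such that, for uniform $\pi$ and any integer $t\ge1$, every algorithm with at most $k(m-t)$ seeds succeeds with probability at most $2^{-t}$. This holds even when $Y^1=P$ and $Y^2=P^\pi$.
\end{Theorem}

When $k=n^{o(1)}$ we have $km=(1-o(1))\log n/(2\mu)$. Hence (a) and (b) match whenever $\log\omega/J=o(\log n/\mu)$. This includes fixed margin with any fixed channels, and subsampling at a fixed rate with maximum degree $O(\mu n)$.

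For fixed $\mu$ and binary symmetric channels, the second term in (a) is $O_\mu(\rho^{-2}(\log(2/\rho)+\log\log n))$. The quantity $\rho^{-2}\log\log n$ is $o(\log n)$ if $\rho^{-2}\le\sqrt{\log n}$, and is at most $4\rho^{-2}\log(1/\rho)$ otherwise. This gives \eqref{eq:intro}.

Part (a) needs the following estimate for the noiseless problem.

\begin{Lemma}\label{lem:clean}
Let $P$ have margin $\mu$, and let $\lambda\in(0,1]$. With respect to $\Lambda$ independent uniform vertices, the expected fraction of vertices whose $P$-signature is not unique is at most
\[
\frac{n^\lambda}{2^\lambda-1}\exp\big(-2\mu(1-2^{-\lambda})\Lambda\big).
\]
\end{Lemma}

\begin{proof}
Write $q=(1+x)/2\in[0,1]$. The function $q^{1+\lambda}+(1-q)^{1+\lambda}$ is a power series in $x^2$ with nonnegative coefficients, so it is convex in $x^2$. Comparing it with its chord gives
\begin{equation}\label{eq:chord}
q^{1+\lambda}+(1-q)^{1+\lambda}\le1-4q(1-q)(1-2^{-\lambda}).
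\end{equation}
Choose $u$ uniformly, and let $N_j$ be the number of vertices having the same signature as $u$ on $s_1,\dots,s_j$. Condition on $s_1,\dots,s_j$ and on this class of vertices, in which $u$ is then uniform. Let $q$ be the fraction of the class adjacent to $s_{j+1}$. The probability that $s_{j+1}$ separates two independent uniform members of the class is $\E[2q(1-q)]$, and by the margin this is at least $\mu(1-1/N_j)$. Put $\beta=2\mu(1-2^{-\lambda})$. By \eqref{eq:chord}, the conditional expectation of $N_{j+1}^\lambda-1$ is at most
\[
N_j^\lambda-1-\beta N_j^\lambda(1-1/N_j)\le(1-\beta)(N_j^\lambda-1).
\]
Hence $\E[N_\Lambda^\lambda-1]\le n^\lambda e^{-\beta\Lambda}$, and Markov's inequality bounds $\Pr(N_\Lambda\ge2)$ as claimed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
(a) Choose $\lambda$ so small that $(1+\delta)(1-2^{-\lambda})>\lambda\ln2$. For $\Lambda_1\ge(1+\delta)\log n/(2\mu)$, the bound in Lemma~\ref{lem:clean} is $n^{-\Omega_\delta(1)}=o(\mu)$. So $p_P(\Lambda_1)\to1$, and Theorem~\ref{th:main} applies.

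(b) We use the classical symplectic graph. Its vertices are the nonzero vectors of $\mathbb F_2^m$, and $x,y$ are adjacent when $[x,y]=1$, where $[\cdot,\cdot]$ is a nondegenerate alternating form. Let $P$ consist of $k$ disjoint copies. Every degree is $2^{m-1}$. Two neighborhoods differ in $2^{m-1}\ge\mu n$ vertices within a copy, and in $2^m$ vertices across copies.

Some copy contains at most $m-t$ seeds, so at least $2^t$ vectors $v$ are orthogonal to all of them. The maps $x\mapsto x+[x,v]v$ on this copy are distinct automorphisms of $P$ that fix every seed. Composing $\pi$ with any of them leaves the agent's input unchanged. So at least $2^t$ permutations are consistent with the input, and they are equally likely.
\end{proof}

\subsection{Noise with Memory}
Suppose that $g^1$ is the parent and each vertex pair is flipped with probability $(1-\rho)/2$ in $g^2$. If the flips are independent and the margin is $(1-\rho)/2$, then for fixed $\rho$ Theorem~\ref{th:sharp} uses $(1+o(1))\log n/(1-\rho)$ seeds. For small $\rho$ this is far below $\log n/I(\rho)$. The next theorem shows that the saving is lost if independence is dropped. Its construction uses parity gadgets similar to those of \cite{CFI}.

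\begin{Theorem}\label{th:memory}
Fix $\rho,\delta\in(0,1)$. For infinitely many $n$, there are a random parent $g^1$, a random $\pi$, and an independent random set of flips containing each vertex pair with probability $(1-\rho)/2$, with the following properties. W.h.p.\ the parent has margin $(1-\rho)/2$, and one round of signature matching recovers $\pi$ from $O_{\rho,\delta}(\log n)$ random seeds. With $(1-\delta)\log n/I(\rho)$ random seeds, every algorithm fails w.h.p.
\end{Theorem}

\begin{proof}
Let $m\to\infty$, $k=\lceil(1+\delta/2)m/I(\rho)\rceil$ and $n=k2^m$. The vertices are the pairs $(x,a)\in[k]\times\mathbb F_2^m$, and $x$ is called the block of $(x,a)$. For ordered pairs $x\ne y$ choose independent uniform $w_{xy}\in\mathbb F_2^m$, and set
\[
P_{(x,a)(y,b)}=(-1)^{w_{xy}\cdot a+w_{yx}\cdot b}.
\]
There are no edges inside a block. Let $\pi(x,a)=(x,a+z_x)$ with independent uniform $z_x\in\mathbb F_2^m$. For $x\le y$ choose independent signs $e_{xy}=e_{yx}$ with mean $\rho$, and flip all pairs between blocks $x$ and $y$ when $e_{xy}=-1$.

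Consider inner products, divided by $n$, between a row of $P$ and a row of the flipped matrix. W.h.p.\ the $w_{xy}$ are all distinct. Rows from different blocks then give $O(1/k)$, by orthogonality of characters. Rows $(x,a)$ and $(x,a')$ give
\[
\frac1k\sum_{y\ne x}e_{xy}(-1)^{w_{xy}\cdot(a+a')}+O(1/k).
\]
For $a=a'$ this is $\rho+o(1)$ for all $x$, w.h.p. For $a\ne a'$ the summands are independent uniform signs. Choose $\rho'\in(0,\rho)$ with $(1+\delta/2)I(\rho')>I(\rho)$. By Chernoff's bound, all these values are at most $\rho'+o(1)$ except with probability $k2^m2^{-(k-1)I(\rho')}=o(1)$. The same calculation without the signs $e_{xy}$ gives the margin. A sample of $O_{\rho,\delta}(\log n)$ seeds estimates all the inner products to within $(\rho-\rho')/3$, and therefore identifies $\pi$.

For the converse, let $\ell=\lfloor(1-\delta)\log n/I(\rho)\rfloor$. Reveal all the $w_{xy}$, and reveal $z_x$ for $\ell$ blocks that together contain the seeds. The second graph depends on the other $z_x$ only through the signs
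\[
e_{xy}(-1)^{w_{xy}\cdot z_x+w_{yx}\cdot z_y},
\]
where $x\ne y$ are not both revealed. Thus a uniform message of $m(k-\ell)$ bits is sent through $\binom k2-\binom\ell2$ uses of a binary symmetric channel of capacity $I(\rho)$. The rate is
\[
\frac{2m}{k+\ell-1}=(1+o(1))\frac{I(\rho)}{1-\delta/4}.
\]
At any fixed rate above capacity, the probability of correct decoding tends to zero \cite{Wol}.
\end{proof}

\section{Conclusion}
For parents with a fixed margin and fixed, known memoryless channels, noise costs a polynomial-time agent at most $O(\log\log n)$ seeds beyond noiseless signature matching. When $1/(2\mu)$ is an integer, the worst-case threshold is $\log n/(2\mu)$ with or without noise. Dependent noise can raise the requirement to $\log n/I$.

Three questions remain open. We have not shown that the additive term in \eqref{eq:intro} is necessary, although low-degree bounds \cite{DDL} suggest that efficient algorithms need more seeds as $I\to0$. For parents of degree $n^{1-\Omega(1)}$, our additive term is no smaller in order than the cost of one round of typicality matching. Finally, the semidefinite programs used here are far too large to be practical, and it would be useful to reach the same threshold with a lighter algorithm.

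\end{document}
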